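\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Df}{D^\alpha}
\newcommand{\Db}{\bar D^\alpha}
\newcommand{\tU}{\tilde U}
\newcommand{\tM}{\tilde M}
\newcommand{\tV}{\tilde V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\Lip}{Lip}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{An elementary convergence proof for a finite difference
approximation of time-fractional Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

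\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Camilli,
Duisembay and Tang for their L1 finite difference approximation of a
time-fractional Mean Field Games system on the torus. As in that theorem, the
Hamiltonian is $|p|^\beta+c(x)$ with $\beta\ge2$ and $c$ continuous, the system is
assumed to have a $C^2$ solution, and the discrete coupling is continuous,
monotone, consistent, and uniformly bounded and Lipschitz in space. The proof
combines the duality of the scheme with a two-point maximum principle and one
energy lemma, which serves both equations. It needs no fractional Gronwall
theorem, no uniform convexity and no positive lower bound on the density.
\end{abstract}
\begin{description}
\item[AMS subject classification:] 65M06, 65M12, 35R11, 49N80.
\item[Keywords:] Mean Field Games, Caputo derivative, L1 scheme, maximum
principle, convergence.
\end{description}

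\section{Introduction}
This paper is concerned with the discretization of
\begin{equation}\label{eq:mfg}
\begin{cases}
\partial^\alpha_{[t,T)}u-\Delta u+H(x,Du)=f[m](x)&\text{in }\T^2\times(0,T),\\[3pt]
\partial^\alpha_{(0,t]}m-\Delta m-\diver(mH_p(x,Du))=0&\text{in }\T^2\times(0,T),\\[3pt]
u(\cdot,T)=u_T,\quad m(\cdot,0)=m_0.
\end{cases}
\end{equation}
Here $m(\cdot,t)$ is a probability density on the unit torus $\T^2$,
\begin{equation}\label{eq:H}
H(x,p)=|p|^\beta+c(x),\qquad \beta\ge2,\quad c\in C(\T^2),
\end{equation}
and the Caputo derivatives of order $\alpha\in(0,1)$ are
\[
\partial^\alpha_{(0,t]}m=\frac1{\Gamma(1-\alpha)}\int_0^t
\frac{\partial_sm(x,s)}{(t-s)^\alpha}\,ds,\qquad
\partial^\alpha_{[t,T)}u=\frac{-1}{\Gamma(1-\alpha)}\int_t^T
\frac{\partial_su(x,s)}{(s-t)^\alpha}\,ds.
\]
This is a subdiffusive version of the Mean Field Games system of Lasry and Lions
\cite{ll}. For time-fractional models of this kind, see \cite{cdm,tc}.

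For first order time derivatives, Achdou and Capuzzo-Dolcetta \cite{acd} designed a
scheme whose Fokker--Planck equation is the adjoint of the linearized
Hamilton--Jacobi--Bellman equation. Its convergence was proved in \cite{acc} for
classical solutions and in \cite{ap} for weak ones. Camilli, Duisembay and Tang
\cite{cdt} combined it with the L1 approximation of the Caputo derivatives. Their
main result \cite[Theorem 4.2]{cdt} assumes (F1)--(F4) below, a unique $C^2$
solution of \eqref{eq:mfg}, and $m_0\ge\delta>0$. It states that the approximations
converge to $u$ in $L^\beta(0,T;W^{1,\beta})$ and to $m$ in
$C([0,T];L^2)\cap L^2(0,T;H^1)$.

The argument in \cite{cdt} is the only one we know for this theorem. It first gets
a Lipschitz bound from the stationary discrete problem and a fractional Gronwall
inequality of Mittag-Leffler type. The gradient of $u$ is then handled by the
uniform convexity estimates of \cite[Section 3]{acc} and a positive lower bound on
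$m$, the density by an induction modelled on \cite{lx}, and $u$ itself by a separate
maximum norm argument.

We prove the same theorem, without the hypothesis $m_0\ge\delta$, and use none of
these auxiliary results. There are three simplifications.
\begin{enumerate}
\item The Lipschitz bound follows by comparing increments of the discrete value
function with the parabola $Ls(1-s)$. Only the boundedness of $c$ and of the
coupling is used.
\item The duality identity is used to estimate the error in the drift, multiplied
by the density. This is the very term that forces the error in the Fokker--Planck
equation, so uniform convexity and strict positivity play no role.
\item One energy lemma treats both equations. The memory term is handled by
keeping a single block of L1 weights and discarding the others.
\end{enumerate}
The lemma only asks that the forcing be bounded and small in time average. This
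matters, because duality gives no more: the time-summed estimate
\cite[(4.6)]{cdt} is used there as if it held at every time level, and the lemma
makes that passage unnecessary.

Several ingredients are borrowed. The duality identity is the Lasry--Lions
computation, in the discrete form of \cite{acc,cdt}. Item 1 is a grid version of
the method of doubling variables of Kruzhkov and of Ishii and Lions \cite{il}; see
also \cite{ac,pp}. Item 2 rests on a standard inequality for convex functions
\cite[Theorem 2.1.5]{nes}. Smears and Wells \cite[Section 3]{sw} use it in the same
way, to control the drift and through it both unknowns, in their residual estimates
for the continuous system with $\alpha=1$ and a globally Lipschitz Hamiltonian.
Writing a Caputo derivative through increments of a function extended by a constant
is familiar from \cite{acv}, and the inequality that opens our energy estimate is
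known from \cite{ali}. For general discrete fractional Gronwall inequalities, see
\cite{jlz}. Everything we use is proved below.

Section \ref{sec:scheme} contains the scheme and four preliminary results, and
Section \ref{sec:conv} the convergence theorem. Section \ref{sec:wp} shows that the
discrete solution exists and is unique; the convergence proof can be read without
it. We close with some comments on the hypotheses.

\section{The numerical scheme}\label{sec:scheme}
Let $h=1/N_h$, $\tau=T/N$, $t_n=n\tau$ and $\sigma=(h,\tau)$. Let $\T^2_h$ be the
uniform grid of step $h$ through the origin, and let $\cE=\{\pm e_1,\pm e_2\}$. For
scalar or vector grid functions we put
$(Z,Z')_2=h^2\sum_{x\in\T^2_h}Z(x)\cdot Z'(x)$, with norm $\|\cdot\|_2$, and
$\|Z\|_\infty=\max_{\T_h^2}|Z|$. We write $\cK$ for the set of probability densities
on $\T^2$, and
\[
\cK_h=\{M\ge0:(M,1)_2=1\},\qquad
I_h\mu(x)=h^{-2}\int_{|y-x|_\infty\le h/2}\mu(y)\,dy .
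\]
Throughout, $m_0\in\cK$ and $u_T$ is Lipschitz. Constants $C$ do not depend on
$\sigma$ or $n$.

The L1 derivative of a sequence is the Caputo derivative of its piecewise linear
interpolant. In the forward case it equals
\[
\Df M^n=\frac1\rho\sum_{k=0}^{n-1}B_k(M^{n-k}-M^{n-k-1}),\qquad
B_k=(k+1)^{1-\alpha}-k^{1-\alpha},\quad \rho=\Gamma(2-\alpha)\tau^\alpha .
\]
We extend forward sequences by $M^n=M^0$ for $n<0$, and backward ones by $U^n=U^N$
for $n>N$. Put $w_j=(B_{j-1}-B_j)/\rho$. Since $B_k=\rho\sum_{j>k}w_j$, the forward
and backward L1 derivatives \cite[(2.1), (2.2)]{cdt} become
\begin{equation}\label{eq:L1}
\Df M^n=\sum_{j\ge1}w_j(M^n-M^{n-j}),\qquad
\Db U^n=\sum_{j\ge1}w_j(U^n-U^{n+j}).
\end{equation}
We have $\sum_jw_j=1/\rho$. As $-\rho w_j$ is a second difference of $s^{1-\alpha}$,
the mean value theorem gives
\begin{equation}\label{eq:w}
w_j\ge\gamma\,\tau^{-\alpha}(j+1)^{-1-\alpha}>0,\qquad
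\gamma=\alpha/\Gamma(1-\alpha).
\end{equation}

In space, set $D_l^+Z(x)=(Z(x+he_l)-Z(x))/h$ and
\begin{gather*}
D_hZ(x)=\big(D_1^+Z(x),\,D_1^+Z(x-he_1),\,D_2^+Z(x),\,D_2^+Z(x-he_2)\big),\\
-\Delta_hZ(x)=h^{-2}\sum_{e\in\cE}\big(Z(x)-Z(x+he)\big),
\end{gather*}
so that $(-\Delta_hZ,Z')_2=\sum_l(D_l^+Z,D_l^+Z')_2=\frac12(D_hZ,D_hZ')_2$. The
numerical Hamiltonian is $G(q)+c(x)$, where
\[
G(q)=\big((q_1^-)^2+(q_2^+)^2+(q_3^-)^2+(q_4^+)^2\big)^{\beta/2}.
\]
We only use the following properties of $G$.
\begin{itemize}
\item[(G1)] $G(D_hZ(x))$ is a nondecreasing function of the four differences
$Z(x)-Z(x+he)$, $e\in\cE$.
\item[(G2)] $G(p_1,p_1,p_2,p_2)+c(x)=H(x,p)$.
\item[(G3)] $G$ is convex and $C^1$, and its gradient $G_q$ is locally Lipschitz.
\end{itemize}
On the discrete coupling $f_h$ we make, in the whole paper, the assumptions of
\cite{cdt}.
\begin{itemize}
\item[(F1)] $f_h$ is continuous on $\cK_h$.
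\item[(F2)] $(f_h[M]-f_h[\tM],M-\tM)_2>0$ for distinct $M,\tM\in\cK_h$.
\item[(F3)] For $M\in\cK_h$, the grid function $f_h[M]$ is bounded by $C_f$ and is
$C_f$-Lipschitz, with $C_f$ independent of $h$ and $M$.
\item[(F4)] $\eta(h):=\sup_{\mu\in\cK}\|f[\mu]-f_h[I_h\mu]\|_\infty\to0$ as $h\to0$.
\end{itemize}
The scheme of \cite{cdt} asks for $U^n$ and $M^n\in\cK_h$ such that, for $0\le n<N$,
\begin{equation}\label{eq:scheme}
\begin{cases}
\Db U^n-\Delta_hU^n+G(D_hU^n)+c-f_h[M^{n+1}]=0,\\[3pt]
\Df M^{n+1}-\Delta_hM^{n+1}-\cB(U^n,M^{n+1})=0,\\[3pt]
U^N=u_T|_{\T^2_h},\quad M^0=I_hm_0,
\end{cases}
\end{equation}
where $\cB$ is defined by $-(\cB(U,M),Z)_2=(MG_q(D_hU),D_hZ)_2$ for all $Z$.

We begin with the Lipschitz bound. Put $C_0=C_f+\max|c|$ and
$L=1+C_0+2\Lip(u_T)$.

\begin{proposition}\label{prop:lip}
Let $U^N=u_T|_{\T^2_h}$, and let $U$ satisfy the first equation of
\eqref{eq:scheme} with all $M^{n+1}\in\cK_h$. Then $\|D_l^+U^n\|_\infty\le L$ for
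$l=1,2$ and all $n$. The same holds if $G$ is replaced by any function satisfying
(G1).
\end{proposition}
\begin{proof}
Fix $v\in\cE$ and let $\phi(s)=Ls(1-s)$. We show that
\[
\Phi(n,x,s):=U^n(x+sv)-U^n(x)-\phi(s)\le0
\]
for $0\le n\le N$, $x\in\T^2_h$ and $s\in\{0,h,\dots,1\}$; the case $s=h$ gives the
result. The inequality holds for $s=0,1$ by periodicity, and for $n=N$ because
$\min(s,1-s)\le2s(1-s)$. Suppose then that $\Phi$ has a positive maximum at
$(n,x,s)$, with $n<N$ and $0<s<1$. Put $y=x+sv$ and
\[
\delta_e=\big[U^n(y)-U^n(y+he)\big]-\big[U^n(x)-U^n(x+he)\big],\qquad e\in\cE.
\]
Comparison with the points $(n+j,x,s)$ gives $\Db U^n(y)\ge\Db U^n(x)$. Comparison
with $(n,x+he,s)$ gives $\delta_e\ge0$ for each $e$, so
$G(D_hU^n(y))\ge G(D_hU^n(x))$ by (G1). Adding the comparisons with $(n,x,s+h)$ and
$(n,x+hv,s-h)$ gives
\[
\delta_v\ge2\phi(s)-\phi(s+h)-\phi(s-h)=2Lh^2 ,
\]
so $-\Delta_hU^n(y)+\Delta_hU^n(x)=h^{-2}\sum_e\delta_e\ge2L$. Subtracting the
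equation at $x$ from the equation at $y$, we find $2L\le2C_0$, a contradiction.
\end{proof}

The next lemma will be applied to both equations.

\begin{lemma}\label{lem:energy}
For each $\sigma$, let $E^0=0,E^1,\dots,E^N$ be grid functions such that
\begin{equation}\label{eq:hyp}
(\Df E^n-\Delta_hE^n,E^n)_2\le
\big(\Lambda\|E^n\|_2+r_n\big)\big(\|E^n\|_2+\|D_hE^n\|_2\big),\qquad1\le n\le N.
\end{equation}
Assume that $\Lambda$ is independent of $\sigma$, that $0\le r_n\le\Lambda$, and
that $S:=\tau\sum_{n=1}^Nr_n^2\to0$ as $|\sigma|\to0$. Then
\begin{equation}\label{eq:concl}
\max_{0\le n\le N}\|E^n\|_2^2+\tau\sum_{n=0}^N\|D_hE^n\|_2^2\to0
\qquad\text{as }|\sigma|\to0.
\end{equation}
\end{lemma}
\begin{proof}
Let $y_n=\|E^n\|_2^2$ and $Y_n=\tau\sum_{i\le n}y_i$; both vanish for $n\le0$. From
$2(E^n-E^{n-j},E^n)_2\ge y_n-y_{n-j}$ we get $2(\Df E^n,E^n)_2\ge\Df y_n$. Hence
\eqref{eq:hyp} and Young's inequality give, with $K=6\Lambda^2+6$,
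\begin{equation}\label{eq:y}
\Df y_n+\tfrac12\|D_hE^n\|_2^2\le K(y_n+r_n^2).
\end{equation}
By \eqref{eq:L1}, $\Df Y_n=\tau\sum_{i=1}^n\Df y_i$, and so
\begin{equation}\label{eq:Y}
\Df Y_n+\frac\tau2\sum_{i=1}^n\|D_hE^i\|_2^2\le K(Y_n+S).
\end{equation}

Fix $\lambda\ge2K$ and define $\theta$ by $\gamma(4\theta)^{-\alpha}=2\lambda$. For
$\tau\le\theta$, choose an integer $k$ with $\theta\le k\tau\le2\theta$. By
\eqref{eq:w}, $w_j\ge\lambda/k$ for $k\le j<2k$. Dropping the other terms of
\eqref{eq:L1}, we obtain for a real sequence $z$
\begin{equation}\label{eq:block}
\Df z_n\ge\lambda\Big(z_n-\frac1k\sum_{j=k}^{2k-1}z_{n-j}\Big)
\qquad\text{whenever } z_n=\max_{i\le n}z_i .
\end{equation}

Since $Y$ is nondecreasing, \eqref{eq:block} applies to it at every $n$. With
\eqref{eq:Y} it gives $\lambda(Y_n-Y_{n-k})\le\frac\lambda2(Y_n+S)$, that is,
$Y_n+S\le2(Y_{n-k}+S)$. Therefore $Y_N\le2^{\lceil T/\theta\rceil}S\to0$. As
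$\Df Y_N\ge0$, the sum in \eqref{eq:concl} tends to $0$ by \eqref{eq:Y}.

Now apply \eqref{eq:block} to $y$ at an index $n\ge1$ where $y$ is largest. With
\eqref{eq:y} it gives $\lambda(y_n-Y_N/\theta)\le\frac\lambda2y_n+K\Lambda^2$. Thus
$\limsup_{|\sigma|\to0}\max_ny_n\le2K\Lambda^2/\lambda$, and $\lambda$ can be taken
arbitrarily large.
\end{proof}

Continuity of $f_h$ uniformly in $h$ is not among the assumptions, but it follows
from them in the form we need. Let $\omega(s)$ be the supremum of
$|f[\mu](x)-f[\nu](x)|$ over all rational points $x\in\T^2$ and all $\mu,\nu\in\cK$
with $\|\mu-\nu\|_{L^1}\le s$.

\begin{lemma}\label{lem:f}
We have $\omega(s)\to0$ as $s\to0$, and for $M,\tM\in\cK_h$
\[
\|f_h[M]-f_h[\tM]\|_\infty\le2\eta(h)+\omega(\|M-\tM\|_2).
\]
\end{lemma}
\begin{proof}
Any two rational points lie on arbitrarily fine common grids. By (F3) and (F4),
$f[\mu]$ is therefore $C_f$-Lipschitz on the rational points. So for rational $x$
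and any grid step $\bar h$,
\[
|f[\mu](x)-f[\nu](x)|\le2C_f\bar h+2\eta(\bar h)
+\|f_{\bar h}[I_{\bar h}\mu]-f_{\bar h}[I_{\bar h}\nu]\|_\infty .
\]
For fixed $\bar h$, the last term tends to $0$ uniformly as $\|\mu-\nu\|_{L^1}\to0$,
by (F1) and the compactness of $\cK_{\bar h}$. Letting then $\bar h\to0$ proves the
first claim. For the second, apply (F4) to the densities that are constant on the
cells, with values $M$ and $\tM$.
\end{proof}

It remains to record the duality of the scheme. Let $(U,M)$ solve
\eqref{eq:scheme}. Let $(\tU,\tM)$ be any pair with $\tM^n\in\cK_h$, $\tU^N=U^N$ and
$\tM^0=M^0$. Its \emph{residuals} $a^n$ and $b^n$ are the left sides of the first two
lines of \eqref{eq:scheme}, evaluated at $(\tU,\tM)$. With
\[
W=U-\tU,\qquad E=M-\tM,\qquad V^n=G_q(D_hU^n),\qquad\tV^n=G_q(D_h\tU^n),
\]
we have, for $0\le n<N$ and every grid function $Z$,
\begin{gather}
\Db W^n-\Delta_hW^n+G(D_hU^n)-G(D_h\tU^n)=f_h[M^{n+1}]-f_h[\tM^{n+1}]-a^n,
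\label{eq:W}\\
(\Df E^{n+1}-\Delta_hE^{n+1},Z)_2+(M^{n+1}V^n-\tM^{n+1}\tV^n,D_hZ)_2=-(b^n,Z)_2.
\label{eq:E}
\end{gather}
Let $R(q,q')=G(q')-G(q)-G_q(q)\cdot(q'-q)$, which is nonnegative by convexity.

\begin{proposition}\label{prop:dual}
With this notation,
\begin{multline}\label{eq:dual}
\sum_{n=0}^{N-1}\Big[(f_h[M^{n+1}]-f_h[\tM^{n+1}],E^{n+1})_2
+(M^{n+1},R(D_hU^n,D_h\tU^n))_2\\
+(\tM^{n+1},R(D_h\tU^n,D_hU^n))_2\Big]
=\sum_{n=0}^{N-1}\big[(a^n,E^{n+1})_2-(b^n,W^n)_2\big],
\end{multline}
and every term on the left is nonnegative.
\end{proposition}
\begin{proof}
Since $W^n=0$ for $n\ge N$ and $E^n=0$ for $n\le0$, a shift of the index gives
$\sum_{n=0}^{N-1}(W^{n+j},E^{n+1})_2=\sum_{n=0}^{N-1}(W^n,E^{n+1-j})_2$ for each
$j\ge1$. Pair \eqref{eq:W} with $E^{n+1}$, subtract \eqref{eq:E} with $Z=W^n$, and
sum over $n$. The time derivatives cancel by \eqref{eq:L1} and this identity, and
the Laplacians cancel by symmetry. Collecting the coefficients of $M^{n+1}$ and
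$\tM^{n+1}$ in the terms containing $G$ gives \eqref{eq:dual}. The signs follow from
(F2) and $R\ge0$.
\end{proof}

\section{Well posedness of the discrete problem}\label{sec:wp}
The two results of this section are \cite[Theorems 3.1 and 3.2]{cdt}, where
existence is stated for small $\tau$. As in \cite{acd,cdt}, they come from duality
and from Brouwer's theorem.

\subsection{Uniqueness}
\begin{theorem}
For every $\sigma$, any two solutions of \eqref{eq:scheme} coincide.
\end{theorem}
\begin{proof}
If $(\tU,\tM)$ is a second solution, then $a^n=b^n=0$, so $M=\tM$ by
\eqref{eq:dual} and (F2). The right side of \eqref{eq:W} then vanishes. At a
positive maximum of $W$ over $(n,x)$ we would have $n<N$ and $\Db W^n>0$, since
$W^N=0$. We would also have $-\Delta_hW^n\ge0$ and, by (G1),
$G(D_hU^n)\ge G(D_h\tU^n)$. This contradicts \eqref{eq:W}. Hence $W\le0$, and $W=0$
by symmetry.
\end{proof}

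\subsection{Existence}
\begin{theorem}\label{thm:ex}
For every $\sigma$, the scheme \eqref{eq:scheme} admits a solution.
\end{theorem}
\begin{proof}
Given any $U$, let $A_nZ=Z+\rho(-\Delta_hZ+G_q(D_hU^n)\cdot D_hZ)$. By (G1),
$A_nZ\le Z$ at a minimum point of $Z$, so $A_nZ\ge0$ implies $Z\ge0$. Also $A_n1=1$.
Thus $A_n$ is invertible and $A_n^{-1}$ is a stochastic matrix, whose transpose
preserves $\cK_h$. The second equation of \eqref{eq:scheme} reads
$A_n^{\top}M^{n+1}=\sum_j\rho w_jM^{n+1-j}$, and the right side is a convex
combination of earlier levels. With $M^0=I_hm_0$, it therefore has a unique solution
$M=M(U)$, which takes values in $\cK_h$ and is continuous in $U$.

Let $\hat G(q)$ be the value of $G$ after each component of $q$ is truncated to
$[-L,L]$. It is bounded and continuous, and satisfies (G1). Define $\hat U$ by the
linear backward recursion
\[
\Db\hat U^n-\Delta_h\hat U^n=f_h[M(U)^{n+1}]-c-\hat G(D_hU^n),\qquad
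\hat U^N=u_T|_{\T^2_h},
\]
each step of which inverts the positive definite operator $\rho^{-1}-\Delta_h$. The
map $U\mapsto\hat U$ is continuous with bounded range, so it has a fixed point $U$ by
Brouwer's theorem. Proposition \ref{prop:lip}, applied with $\hat G$, shows that
$\hat G(D_hU^n)=G(D_hU^n)$. Hence $(U,M(U))$ solves \eqref{eq:scheme}.
\end{proof}

\section{Convergence}\label{sec:conv}
Let $u_\sigma$ and $m_\sigma$ interpolate the solution $(U,M)$ of \eqref{eq:scheme},
linearly in each variable on each box of the space-time grid. No relation between
$h$ and $\tau$ is imposed.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:H} and (F1)--(F4), and suppose that \eqref{eq:mfg} has a classical
solution with $u,m\in C^2(\T^2\times[0,T])$. Then, as $|\sigma|\to0$,
\begin{align*}
u_\sigma&\to u\quad\text{uniformly and in }L^\beta(0,T;W^{1,\beta}(\T^2)),\\
m_\sigma&\to m\quad\text{in }C([0,T];L^2(\T^2))\cap L^2(0,T;H^1(\T^2)).
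\end{align*}
\end{theorem}
\begin{proof}
We use \eqref{eq:W}--\eqref{eq:dual} with $\tU^n=u(\cdot,t_n)|_{\T^2_h}$ and
$\tM^n=I_hm(\cdot,t_n)\in\cK_h$. By Proposition \ref{prop:lip}, the values of
$D_hU^n$ and $D_h\tU^n$ lie in a fixed ball $Q\subset\R^4$. In particular $D_hW^n$,
$V^n$ and $\tV^n$ are uniformly bounded, and so is $\tM^n$.

\medskip\noindent\emph{Step 1: consistency.}
We claim that there is $\eps=\eps(\sigma)\to0$ such that, for all $0\le n<N$ and
all $Z$,
\begin{equation}\label{eq:cons}
\|a^n\|_\infty\le\eps,\qquad|(b^n,Z)_2|\le\eps\big(\|Z\|_2+\|D_hZ\|_2\big).
\end{equation}
The derivatives of a $C^2$ function of time and of its piecewise linear interpolant
differ by $O(\tau)$. Hence so do their Caputo derivatives, and
\[
\Db\tU^n=\partial^\alpha_{[t,T)}u(\cdot,t_n)+O(\tau),\qquad
\Df\tM^{n+1}=I_h\partial^\alpha_{(0,t]}m(\cdot,t_{n+1})+O(\tau).
\]
Next, uniformly at the nodes, $\Delta_h\tU^n=\Delta u+o(1)$ and
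$G(D_h\tU^n)+c=H(x,Du)+o(1)$, while
$\|f_h[\tM^{n+1}]-f[m(\cdot,t_n)]\|_\infty\le\eta(h)+\omega(C\tau)$. The bound on
$a^n$ now follows from Lemma \ref{lem:f} and the first equation of \eqref{eq:mfg}.
(By the same lemma, this equation extends by continuity to $t=0$ at the nodes.)

For $b^n$, let $J=Dm+mH_p(x,Du)$ at time $t_{n+1}$. Let $\bar J_l(x)$ be the mean of
its component $J_l$ over the edge between the cells centred at $x$ and $x+he_l$. The
second equation of \eqref{eq:mfg} holds up to $t=T$ by continuity. Averaging it over
the cells and summing by parts, we get
\[
0=(I_h\partial^\alpha_{(0,t]}m(\cdot,t_{n+1}),Z)_2+\sum_{l=1}^2(\bar J_l,D_l^+Z)_2 .
\]
On the other hand, by the definition of $\cB$,
\begin{gather*}
(b^n,Z)_2=(\Df\tM^{n+1},Z)_2+\sum_{l=1}^2(\tilde J_l,D_l^+Z)_2,\\
\tilde J_l(x)=D_l^+\tM^{n+1}(x)+(\tM^{n+1}\tV^n_{2l-1})(x)
+(\tM^{n+1}\tV^n_{2l})(x+he_l).
\end{gather*}
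Differentiating (G2) gives $G_{q_{2l-1}}+G_{q_{2l}}=H_{p_l}$ at
$q=(p_1,p_1,p_2,p_2)$. So both $\bar J_l(x)$ and $\tilde J_l(x)$ equal
$J_l(x)+o(1)$, uniformly in $x$ and $n$. Subtracting the two identities completes
the proof of \eqref{eq:cons}.

\medskip\noindent\emph{Step 2: the drift.}
Since $M^{n+1},\tM^{n+1}\in\cK_h$, we have $|(a^n,E^{n+1})_2|\le2\eps$. Since all the
$\tM^n$ have the same mass, $(b^n,1)_2=0$, and the bound on $D_hW^n$ gives
\[
|(b^n,W^n)_2|=|(b^n,W^n-W^n(0))_2|\le C\eps .
\]
For $q,\tilde q\in Q$, put $d=G_q(q)-G_q(\tilde q)$, the gradient of
$R(\tilde q,\cdot)$ at $q$. Let $\ell\ge1$ be a Lipschitz constant of $G_q$ on a ball
containing all such points $q$ and $q-d$. By Taylor's formula,
\[
0\le R(\tilde q,q-d/\ell)\le R(\tilde q,q)-|d|^2/(2\ell).
\]
Consequently, by Proposition \ref{prop:dual},
\begin{equation}\label{eq:drift}
\tau\sum_{n=0}^{N-1}\|\tM^{n+1}(V^n-\tV^n)\|_2^2
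\le C\tau\sum_{n=0}^{N-1}(\tM^{n+1},R(D_h\tU^n,D_hU^n))_2\le C\eps .
\end{equation}

\medskip\noindent\emph{Step 3: the two energy estimates.}
Take $Z=E^{n+1}$ in \eqref{eq:E} and write
\[
M^{n+1}V^n-\tM^{n+1}\tV^n=E^{n+1}V^n+\tM^{n+1}(V^n-\tV^n).
\]
By \eqref{eq:cons}, $E$ satisfies \eqref{eq:hyp} with
$r_{n+1}=\|\tM^{n+1}(V^n-\tV^n)\|_2+\eps$. These numbers are bounded, and
$\tau\sum r_n^2\to0$ by \eqref{eq:drift}. So Lemma \ref{lem:energy} gives
\eqref{eq:concl} for $E$.

By Lemma \ref{lem:f}, the right side of \eqref{eq:W} is then bounded in absolute
value by $r:=2\eta(h)+\omega(\max_n\|E^n\|_2)+\eps$, which tends to $0$. Since $G$
is Lipschitz on $Q$,
\[
(\Db W^n-\Delta_hW^n,W^n)_2\le\big(C\|D_hW^n\|_2+r\big)\|W^n\|_2 .
\]
Thus the reversed sequence $(W^{N-n})_n$ satisfies \eqref{eq:hyp} with $r_n=r$, and
\eqref{eq:concl} holds for $W$ too.

\medskip\noindent\emph{Step 4: interpolation.}
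On each box of the space-time grid, the interpolant of a sequence $Z$ is a convex
combination of the values of $Z$ at the vertices. Its $x_l$-derivative is a convex
combination of the values of $D_l^+Z$ on the edges parallel to $e_l$. Hence the
interpolants of $\tU$ and $\tM$ converge uniformly to $u$ and $m$, together with
their space gradients. For the same reason, by Step 3, the interpolants of $W$ and
$E$ tend to $0$ in $C([0,T];L^2)\cap L^2(0,T;H^1)$. So $u_\sigma\to u$ and
$m_\sigma\to m$ in this space.

Finally, $|D(u_\sigma-u)|\le C$. Therefore the convergence of $u_\sigma$ in
$C([0,T];L^2)$ implies uniform convergence, and
$|D(u_\sigma-u)|^\beta\le C|D(u_\sigma-u)|^2$ gives convergence in
$L^\beta(0,T;W^{1,\beta})$.
\end{proof}

\begin{remark}
We have taken $m(\cdot,t)\in\cK$ as part of the notion of solution. This is no
restriction, as it follows from $m_0\in\cK$. Indeed, the bound on $b^n$ in
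\eqref{eq:cons} does not use it. Let $M(\tU)$ be the $\cK_h$-valued sequence
constructed in the proof of Theorem \ref{thm:ex}. Then $M(\tU)-\tM$ satisfies
\eqref{eq:hyp} with $r_n=\eps$. By Lemma \ref{lem:energy}, each $m(\cdot,t)$ is an
$L^2$ limit of probability densities.
\end{remark}

\section{Discussion}
Apart from consistency, the proof uses the L1 scheme only through the
representation \eqref{eq:L1} and the lower bound \eqref{eq:w}. It uses the power
$|p|^\beta$ only through (G1)--(G3). The separated form of the Hamiltonian does
matter: it is what allows the nonlinear terms at $x$ and $y$ to be compared in
Proposition \ref{prop:lip}.

Two limitations of the theorem of \cite{cdt} remain. Assumption (F3) confines it to
regularizing couplings. Also, $C^2$ regularity up to $t=0$ and $t=T$ is a strong
hypothesis for Caputo equations, whose solutions typically have a weak singularity
at the starting time \cite{sty}. In the proof above, differentiability in time
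enters only in the consistency estimate \eqref{eq:cons}, so that is the step to
revisit for less regular solutions.

\end{document}
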